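# Local Popularity and Local Stability in Hedonic Games: Tight Bounds and Wider Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two heuristics that cluster agents by putting single-agent moves to a majority vote. Csáji, Gundert, Rothe, and Schlotter proved that LocPop stops after $O(n\Delta^2)$ steps and LocStab after $O(n\Delta)$ steps, where $n$ is the number of agents and $\Delta$ the maximum degree. They assume that friendship and enmity are symmetric and that all agents share one of three preference types. We determine the worst-case number of steps of both heuristics, up to absolute constants, for every preference type. The lower bounds hold for every rule of choosing the next move. In particular, LocPop can be forced to take $\Omega(n\Delta^2)$ steps, which is cubic on dense graphs. We also extend convergence to agents with individual types and, for LocStab, to games in which only one of the two relations is symmetric. Cycling examples and an NP-completeness result show where these extensions end.

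## 1 Introduction

A clustering instance can be read as a hedonic game in which similar points are friends, dissimilar points are enemies, and all other pairs are neutral. Such games are called *FEN games*. Csáji et al. [3] proposed two heuristics for them. LocPop moves an agent to another coalition whenever more agents gain from the move than lose. LocStab also requires that the moving agent gains.

Their main theorem [3, Theorem 2] concerns symmetric games in which the agents are all friend-appreciating (AF), all enemy-averse (AE), or all balanced (B). It states that, from any initial partition, LocPop stops within $O(n\Delta^2)$ steps, or $O(n\Delta)$ steps in the balanced case, and LocStab stops within $O(n\Delta)$ steps.

The theorem raises three questions. Is the extra factor $\Delta$ for LocPop necessary, or can a better analysis or a careful choice of moves remove it? What happens if friends and enemies are weighted in another ratio, perhaps one that varies from agent to agent? How much symmetry does convergence require? We answer these questions below.

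**Related work.** The AF and AE domains go back to Dimitrov et al. [4]. Bogomolnaia and Jackson [1] observed that total utility is a potential for Nash deviations in symmetric additively separable games. Gairing and Savani [5] proved PLS-completeness results for such games with general weights. Brandt et al. [2] proved convergence of majority-approved deviations in games without neutrals. The closest work is [3]. Besides the theorem above, it shows that LocStab converges in all balanced games, that both heuristics can cycle in asymmetric AF and AE games, and that the corresponding existence problems for these two domains are NP-complete. It gives no lower bound for symmetric games. Our upper bounds refine its potential argument.

Our lower bound draws on the local search literature. Layered gadgets force exponentially long runs under every pivot rule when exponential weights are available [6, 7, 8]. For unweighted minority processes, Papp and Wattenhofer [9] force $\Omega(n^{2-\varepsilon})$ steps. From them we take the use of groups of twins, immobile vertices, and levels that recharge one another. Their process cannot exceed $O(n^2)$ steps. A cubic bound has to force many moves in which the other agents' votes are tied, and this is the purpose of the lowest level of our gadget.

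**Our contribution.** We describe a preference type by its *bias* $\lambda\in(-1,1)$, which is $0$ for B, close to $1$ for AF, and close to $-1$ for AE. Table 1 gives an overview.

- We prove convergence for every type, and for individual types as long as they are *aligned* (Theorem 2). The bound is $(\delta+3)m$, where $m$ is the number of related pairs and every agent has at most $\delta$ friends or at most $\delta$ enemies.
- For every type, we prove lower bounds that match the upper bounds in terms of $n$, $\Delta$, and $\lambda$ (Theorem 6). They hold for *all* runs from a suitable initial partition.
- There are three kinds of asymmetric pairs, and we determine exactly which combinations of them preserve convergence (Theorem 3). For LocStab it suffices that either friendship or enmity is symmetric.
- Allowing any two types of opposite bias makes both existence problems NP-complete, even in symmetric games (Theorem 7).

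Table 1: Worst-case numbers of steps. The upper bounds in the first two rows are from [3], as are cycling examples for particular types and kinds of asymmetry.

| Relations | Types | LocPop | LocStab | Thm. |
|---|---|---|---|---|
| symmetric | B | $\Theta(n\Delta)$ | $\Theta(n\Delta)$ | 2, 6 |
| symmetric | AF, or AE | $\Theta(n\Delta^2)$ | $\Theta(n\Delta)$ | 2, 6 |
| symmetric | common, $\lambda\ne0$ | $\Theta(n\Delta^2)$ | $\Theta(n\Delta\min\{\Delta,1/\lvert\lambda\rvert\})$ | 2, 6 |
| symmetric | individual, aligned | $\Theta(n\Delta^2)$ | $\Theta(n\Delta^2)$ | 2, 6 |
| symmetric | two opposite biases | may cycle | may cycle | 7 |
| one asymmetric kind | common, $\lambda\neq0$ | may cycle | $O(n\Delta^2)$ | 3 |
| two asymmetric kinds | common, $\lambda\ne0$ | may cycle | may cycle | 3 |

Results marked ($\star$) are proved in Appendix A.

## 2 Preliminaries

**Preferences in FEN games.** Let $N$ be a set of $n$ agents. Agent $i$ has disjoint sets $F(i),E(i)\subseteq N\setminus\{i\}$ of friends and enemies, and a *type* $(\alpha_f^i,\alpha_e^i)$ consisting of integers $\alpha_f^i>0>\alpha_e^i$. Its valuation $v_i(j)$ is $\alpha_f^i$ for friends, $\alpha_e^i$ for enemies, and $0$ otherwise. Its utility in a coalition is the sum of its valuations of the members. Its *balanced utility* is the number of its friends there minus the number of its enemies there.

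A game is *symmetric* if friendship and enmity are both symmetric relations. Two agents are *related* if at least one regards the other as a friend or an enemy. Let $m$ be the number of related pairs and $\Delta$ the largest number of agents related to one agent. This agrees with the parameter $\Delta$ of [3] up to a factor of two. Put $\delta=\max_i\min\{|F(i)|,|E(i)|\}$. Then $m\le n\Delta/2$ and $\delta\le\Delta/2$.

The *bias* of $i$ is
$$\lambda_i=\frac{\alpha_f^i+\alpha_e^i}{\alpha_f^i-\alpha_e^i}\in(-1,1).$$
We call $i$ *friend-leaning* if $\lambda_i>0$ and *enemy-leaning* if $\lambda_i<0$. When all agents have a common type, we omit the index. The domains AF, AE, and B have the common types $(n,-1)$, $(1,-n)$, and $(1,-1)$.

**Switches.** For a partition $\pi$, let $\pi(i)$ be the coalition of $i$. In a *switch*, one agent $i$ leaves $\pi(i)$ for another coalition of $\pi$ or for a new singleton. Every agent votes $+1$, $0$, or $-1$ according to the sign of its change in utility. Let $\Lambda$ be the sum of all votes and $\Lambda_{-i}$ the sum without the vote of $i$.

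**Definition 1** ([3]). A switch *locally dominates* $\pi$ if $\Lambda>0$. It *locally blocks* $\pi$ if, in addition, the moving agent's utility strictly increases. A partition is *locally popular* if no switch locally dominates it, and *locally stable* if no switch locally blocks it.

**Problem definitions.** LOCAL-POPULARITY-EXISTENCE and LOCAL-STABILITY-EXISTENCE ask whether a given game has a partition of the respective kind.

## 3 Local heuristics

Given an initial partition, **LocPop** performs locally dominating switches until none is left. **LocStab** does the same with locally blocking switches. A *run* is any maximal sequence of switches that the heuristic permits.

For a switch of agent $i$, let $a$ and $b$ be the changes in the numbers of its friends and of its enemies in its own coalition. We write
$$g=a-b,\qquad h=a+b.$$

### 3.1 Symmetric FEN games

**Lemma 1.** *For a switch of agent $i$ in a symmetric game, the following hold.*

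*(a) If $g\le-1$, or if $g=0$ and $\lambda_ih\le0$, the switch does not locally dominate.*

*(b) If $g\ge2$, it locally dominates.*

*(c) It locally blocks if and only if $g\ge0$ and $g+\lambda_ih>0$.*

*(d) If $g\geq1$, it locally blocks whenever $\lambda_i\ge0$ and $a\ge0$, or $\lambda_i\le0$ and $b\le0$.*

*Proof.* Whatever their types, the friends of $i$ in the new coalition and the enemies of $i$ in the old one vote for the switch. The enemies in the new coalition and the friends in the old one vote against it. So $\Lambda_{-i}=g$, as in [3, Lemma 1]. The utility of $i$ changes by
$$\alpha_f^ia+\alpha_e^ib=\tfrac12(\alpha_f^i-\alpha_e^i)(g+\lambda_ih).$$
Hence $\Lambda=g+\operatorname{sgn}(g+\lambda_ih)$, which gives (a)–(c). For (d), use $g+\lambda_ih=(1-\lambda_i)g+2\lambda_ia=(1+\lambda_i)g+2\lambda_ib$. □

Call a symmetric game *aligned* if, in at least one of the friendship graph and the enmity graph, no connected component contains both a friend-leaning and an enemy-leaning agent. Every symmetric game with a common type is aligned.

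**Theorem 2.** *In an aligned game, every run of LocPop or LocStab has at most $(\delta+3)m$ steps. If $|\lambda_i|\ge\mu>0$ for all $i$, every run of LocStab has at most $(2+1/\mu)m$ steps. If all biases are zero, every run of either heuristic has at most $m$ steps.*

*Proof.* Let $H$ be the graph witnessing alignment. Choose signs $\sigma_i\in\{\pm1\}$ that are constant on the components of $H$ and satisfy $\sigma_i\lambda_i\ge0$.

Let $\Phi(\pi)$ be the number of friendship edges inside coalitions minus the number of enmity edges inside coalitions. Let $\Psi(\pi)$ be the sum of $\sigma_i$ over the edges $\{i,j\}$ of $H$ inside coalitions. Each of these functions ranges over an interval of length at most $m$. A switch of $i$ changes $\Phi$ by $g$ and $\Psi$ by $\sigma_ic$, where $c=a$ if $H$ is the friendship graph and $c=b$ otherwise. By Lemma 1, every step has $g\ge0$.

**Case 1: $g=0$.** Then $\lambda_ih>0$ and $h=2c$, so $\sigma_ic\ge1$. This case cannot occur if all biases are zero, which proves the last assertion.

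**Case 2: $g\ge1$.** We have $\min\{|a|,|b|\}\le\delta$ and $a-b=g$, so $|c|\le g+\delta$. Thus $\sigma_ic\ge-\kappa g$ with $\kappa=\delta+1$.

For LocStab with $|\lambda_i|\ge\mu$, Lemma 1(c) gives $\sigma_ih>-g/\mu$. Since $2c=h\pm g$ and $\mu<1$, the inequality $\sigma_ic\ge-\kappa g$ then also holds with $\kappa=1/\mu$.

**Total number of steps.** In both cases $(\kappa+1)\Phi+\Psi$ increases by at least $1$. Its range has length at most $(\kappa+2)m$. □

In AF and AE games with $n\ge2$ we have $|\lambda|\ge1/3$, so Theorem 2 contains [3, Theorem 2]. It also shows that LocPop needs only $O(m)$ steps if every agent has a bounded number of friends, however many enemies it has.

### 3.2 Asymmetric FEN games

In this subsection all agents have a common type. A pair with $v_i(j)\ne v_j(i)$ is of one of three *kinds*: friend–neutral, enemy–neutral, or friend–enemy. We assign these kinds the *rates* $\alpha_f$, $-\alpha_e$, and $(\alpha_f-\alpha_e)/2$, respectively. A pair whose kind has rate $\rho$ satisfies
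$$v_i(j)-v_j(i)=\rho\,\bigl(\operatorname{sgn}v_i(j)-\operatorname{sgn}v_j(i)\bigr).\tag{1}$$
If $\lambda\ne0$, the three rates are distinct. The following family is modeled on the cyclic examples in [3].

**Example 1.** Let the agents be the residues modulo $2k+1$. For each offset $d\in\{1,\dots,k\}$, choose values $x_d,y_d\in\{\alpha_f,0,\alpha_e\}$, and set $v_i(i+d)=x_d$ and $v_{i+d}(i)=y_d$ for all $i$.

In the partition $\{\{i-k,\dots,i\},\{i+1,\dots,i+k\}\}$, let $i$ join the second coalition. Its utility changes by $\sum_d(x_d-y_d)$, and
$$\Lambda_{-i}=-\sum_d(\operatorname{sgn}x_d-\operatorname{sgn}y_d).$$
The new partition is a rotation of the old one. So if this switch is permitted, there is an infinite run.

**Theorem 3.** *Fix a type with bias $\lambda$ and a set $\mathcal K$ of kinds. Consider the games of this type in which all asymmetric pairs have kinds in $\mathcal K$.*

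*(a) All runs of LocPop in all these games are finite if and only if $\mathcal K=\emptyset$.*

*(b) All runs of LocStab in all these games are finite if and only if $\lambda=0$ or $|\mathcal K|\le1$. If $|\mathcal K|\le1$, every run has at most $4\Delta m$ steps.*

*In particular, for every type, LocStab finds a locally stable partition in $O(n\Delta^2)$ steps whenever friendship or enmity is symmetric.*

*Proof.* **Convergence.** LocPop with $\mathcal K=\emptyset$ is covered by Theorem 2. By [3, Theorem 4], LocStab stops in every balanced game, which covers $\lambda=0$. It remains to treat LocStab with $|\mathcal K|\le1$.

We first make the type small. The moving agent's vote is the sign of $\gamma a-b$, where $\gamma=\alpha_f/|\alpha_e|$ and $|a|,|b|\le\Delta$. It depends only on how $\gamma$ compares with the fractions $x/y$ for $1\le x,y\le\Delta$. The other votes do not depend on the type.

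If $\gamma$ equals such a fraction, use the type $(x,-y)$. Otherwise let $x/y<\gamma<x'/y'$ be the nearest such fractions, with $0/1$ or $1/0$ in place of a missing one, and use the mediant type $(x+x',-y-y')$. The runs are unchanged, so we may assume $\alpha_f,|\alpha_e|\le2\Delta$.

Let $\rho\le2\Delta$ be the rate of the allowed kind under this type, with $\rho=0$ if $\mathcal K=\emptyset$. Put
$$w_{ij}=v_i(j)+\rho\operatorname{sgn}v_j(i).$$
Equation (1) holds for all pairs, so $w_{ij}=w_{ji}$. Consider the sum of $w_{ij}$ over the unordered pairs inside coalitions. A switch of $i$ changes this sum by the change in the utility of $i$ plus $\rho\Lambda_{-i}$. In a locally blocking switch, the first term is at least $1$ and the second is nonnegative. As $|w_{ij}|\le4\Delta$, there are at most $4\Delta m$ steps.

**Cycling.** In Example 1, one friend–enemy offset, or two offsets of either other kind, can be oriented to contribute $+2$ or $-2$, as we wish, to $\sum_d(\operatorname{sgn}x_d-\operatorname{sgn}y_d)$.

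For (a), use one allowed kind with contribution $-2$. Then $\Lambda_{-i}=2$, so the switch locally dominates.

For (b), take two allowed kinds with rates $\rho>\rho'$ and give them the contributions $+2$ and $-2$, respectively. Then $\Lambda_{-i}=0$. By (1), the moving agent gains $2(\rho-\rho')>0$, so the switch locally blocks.

Finally, if friendship is symmetric, only the enemy–neutral kind can occur. If enmity is symmetric, only the friend–neutral kind can occur. □

## 4 Lower bounds and hardness results

All games in this section are symmetric, and pairs that we do not mention are neutral. We begin with a gadget that confines agents to two coalitions.

**Definition 2.** A *core* is a game on $\nu$ agents, each of which is *free*, *pinned to $+$*, or *pinned to $-$*. A *frame of width* $q\ge2\nu$ adds three sets $A^+,A^-,B$ of $q$ agents each, with the following relations.

- The sets $A^+$ and $A^-\cup B$ are friendship cliques, and all pairs between them are enemies.
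- Each free agent is friends with all of $A^+\cup A^-$.
- Each agent pinned to $\pm$ is friends with all of $A^\pm$.

A partition is *two-sided* if it has two coalitions, called sides $+$ and $-$, which contain $A^+$ and $A^-\cup B$, respectively, and every pinned agent is on its own side.

**Lemma 4.** *In a two-sided partition, a locally dominating switch must move a free agent to the other side. The values $a$ and $b$ of such a move can be computed within the core.*

*Proof.* A core agent has balanced utility at least $q-(\nu-1)\geq\nu+1$ on its own side. A pinned agent would have at most $\nu-1$ on the other side. A frame agent has at least $q-1\geq1$ on its own side and would have at most $\nu-q<0$ on the other. Being alone gives $0$. So all other switches have $g\le-1$. A free agent has exactly $q$ frame friends on each side, which gives the second assertion. □

**Games with a common type.** The next gadget works like a gear train. Each level is a twisted ring counter, a standard device in circuit design, made of nine groups that change sides in cyclic order. For $k\geq1$, one step of level $k+1$ enables three steps of level $k$, and level $k+1$ must wait until these are done. Group sizes grow only by a factor of about $\sqrt3$ per level, so $O(\Delta)$ agents force $\Omega(\Delta^2)$ steps on level $1$. Each of those steps in turn forces $M$ tie-breaking moves on level $0$.

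**Definition 3.** Let $K\ge2$, $M\ge0$, and $\sigma\in\{\pm1\}$. Put
$$s_0=M,\quad s_1=1,\quad s_2=2,\quad s_{k+1}=3s_{k-1}+1\quad(k\ge2).$$
The *gear gadget* is a core with levels $0,\dots,K+1$. Level $k$ consists of nine disjoint groups of $s_k$ agents. We index the groups by all integers, so that $V_{k,j+9}=V_{k,j}$. The agents of level $0$ are *workers*. The single agent $d_j$ of $V_{1,j}$ is a *driver*.

Give each $v\in V_{k,j}$ an *orientation* $\varepsilon_j(v)\in\{\pm1\}$ with $\varepsilon_{j+9}(v)=-\varepsilon_j(v)$, as follows. For workers, $\varepsilon_j(v)=\sigma(-1)^j$. For $k\ge1$, choose orientations such that
$$\sum_{v\in V_{k,j}}\varepsilon_j(v)=\begin{cases}0&\text{if }s_k\text{ is even},\\(-1)^j&\text{if }s_k\text{ is odd}.\end{cases}\tag{2}$$

To *link* $(k,j)$ and $(k',j')$ with sign $J$ means that $u\in V_{k,j}$ and $v\in V_{k',j'}$ are friends if $J\varepsilon_j(u)\varepsilon_{j'}(v)=1$, and enemies otherwise. Let $\chi(x)=1$ if $x\equiv-1,0,1\pmod6$, and $\chi(x)=-1$ otherwise. For all integers $j,j'$ and all $1\le k\le K$, we link

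- (L1) $(0,j)$ to $(1,j)$ and to $(1,j+1)$, with sign $+1$;
- (L2) $(k,j)$ to $(k,j+1),\dots,(k,j+4)$, with sign $+1$;
- (L3) $(k,j)$ to $(k+1,j')$, with sign $\chi(j'-\lfloor j/3\rfloor)$.

For $1\le j\le9$, each $v\in V_{K+1,j}$ is pinned to side $-\varepsilon_j(v)$. All other agents are free. The *initial partition* of the framed gadget is the two-sided partition that puts $v\in V_{k,j}$ on side $-\varepsilon_j(v)$ for $k\le K$ and $0\le j\le8$.

The links are consistent. In (L1) and (L2), two descriptions of the same link differ by shifting both indices by the same multiple of $9$. In (L3), shifting either index by $9$ reverses both one orientation and the sign, because $\chi(x+3)=-\chi(x)$.

**Lemma 5** ($\star$)**.** *Consider a framed gear gadget with a common type of bias $\lambda$. Assume either that $\lambda\ne0$, $\sigma=\operatorname{sgn}\lambda$, and $M\ge1$, or that $\lambda=M=0$. Then every run of LocPop from the initial partition has exactly*
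$$M3^K+\sum_{k=1}^Ks_k3^{K+1-k}\ \ge\ (M+1)3^K$$
*steps. If $M|\lambda|<1$, the same holds for LocStab.*

**Theorem 6.** *There is an absolute constant $c>0$ with the following property. For every type with bias $\lambda$, all integers $n>\Delta\ge1$, and each of the two heuristics, there are a symmetric game of that type with $n$ agents and maximum degree at most $\Delta$, and a partition into two coalitions, from which every run has at least*

- *$c\,n\Delta^2$ steps, for LocPop with $\lambda\ne0$;*
- *$c\,n\Delta\min\{\Delta,1/|\lambda|\}$ steps, for LocStab with $\lambda\ne0$;*
- *$c\,n\Delta$ steps, for either heuristic with $\lambda=0$.*

*By Theorem 2, all three bounds are tight up to an absolute constant.*

*Proof.* If $\Delta<1134$, take $\lfloor n/2\rfloor$ disjoint pairs of friends and split every pair between two coalitions. Every run must unite all pairs, and a step unites at most one. This suffices if $c$ is small enough.

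Otherwise, let $R\ge3$ be the largest power of $3$ with $378R\le\Delta$, so that $R>\Delta/1134$. Define $K$ by $3^K=R^2$. In the three cases of the theorem, choose
$$M=R,\qquad M=\min\{R,\lceil1/|\lambda|\rceil-1\},\qquad M=0,$$
respectively. Take $\sigma=\operatorname{sgn}\lambda$ if $\lambda\ne0$, and $\sigma=1$ otherwise. In the second case, $1\le M<1/|\lambda|$ and $M+1\ge\min\{R,1/|\lambda|\}$.

For $k\geq1$ we have $s_{k+2}+\frac12=3(s_k+\frac12)$, so $s_k+\frac12\le3^{k/2}$ by induction. Hence $\sum_{k=1}^{K+1}s_k\le5R$, and the gadget has $\nu\le54R$ agents. With a frame of width $2\nu$, it has $7\nu\le\Delta$ agents.

Take $\lfloor n/\Delta\rfloor\geq n/(2\Delta)$ unrelated copies of the framed gadget, each in its initial partition. Merge all sides $+$ into one coalition and all sides $-$ into another. Add isolated agents to either coalition to reach $n$ agents. Isolated agents never move, and whether a switch is permitted depends only on the mover's own copy. By Lemma 5, every run has at least $\frac n{2\Delta}(M+1)R^2$ steps, which gives the three bounds. □

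**Games with types of opposite bias.** Without alignment, even a locally stable partition may fail to exist. The obstruction is a cycle with an odd number of enmity edges.

**Definition 4.** A *ring gadget* has free agents $c_0,\dots,c_5$ and edges $e_i=\{c_{i-1},c_i\}$, with indices modulo $6$. For even $i$, agent $c_i$ is friend-leaning and $e_i$ is a friendship. For odd $i$, agent $c_i$ is enemy-leaning and $e_i$ is an enmity.

**Theorem 7** ($\star$)**.** *Let $\mathcal T$ be a set of types, and consider symmetric games with all types in $\mathcal T$. If $\mathcal T$ does not contain both a positive and a negative bias, then LocPop always finds a locally popular partition in polynomial time. Otherwise, LOCAL-POPULARITY-EXISTENCE and LOCAL-STABILITY-EXISTENCE are both NP-complete. They are also NP-complete for symmetric games in which every agent is AF or AE.*

## 5 Conclusion

We have determined the worst-case number of steps of LocPop and LocStab in symmetric FEN games of every type. For LocPop, any nonzero bias costs a factor of $\Delta$, and no rule for choosing switches avoids this cost. For LocStab, the cost is largest when the bias is small but nonzero. We have also identified the sets of types and the kinds of asymmetry under which convergence is guaranteed.

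Our lower bounds concern the two heuristics started from a worst-case partition. They do not exclude faster algorithms of a different form, or shorter runs from the partition into singletons. We also leave open whether the bound in Theorem 3(b) is tight for AF and AE games.

# Appendix A  Omitted proofs

## A.1 Proof of Lemma 5

By Lemma 4, all partitions in a run are two-sided, and we may work within the core. Let $x_v\in\{\pm1\}$ be the side of $v$. For $v\in V_{k,j}$, put $z_j(v)=\varepsilon_j(v)x_v$, and let $Z_{k,j}=\sum_{v\in V_{k,j}}z_j(v)$. Moving $v\in V_{k,j}$ to the other side has
$$g(v)=-z_j(v)\sum J\,Z_{k',j'},\qquad h(v)=-x_v\sum_{u\text{ related to }v}x_u.\tag{3}$$
The first sum has one term for each group linked to $(k,j)$, and $J$ is the sign of that link.

We use two facts about the group sizes. For $k\ge2$, exactly one of $s_{k-1}$ and $s_{k+1}$ is odd. Also, $s_{k+1}\le2s_k$ for $k\ge1$. This holds for $k=1,2$, and for $k\ge3$ induction gives $s_{k+1}=3s_{k-1}+1\le6s_{k-2}+1<2s_k$.

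**Positions.** A *position* is an integer vector $t=(t_0,\dots,t_{K+1})$ with $t_{K+1}=1$ whose *lags* satisfy
$$\ell_0:=t_1-t_0\in\{0,1\},\qquad \ell_k:=3t_{k+1}-t_k\in\{0,1,2,3\}\quad(1\le k\le K).$$
If $M=0$, we ignore level $0$ and always put $\ell_0=0$.

Define the partition $\pi_t$ by $z_j(v)=-1$ for all $v\in V_{k,j}$ with $t_k\le j\le t_k+8$. For the nine preceding and the nine following indices, we then have $z_j(v)=+1$. The initial partition is $\pi_{(0,\dots,0,1)}$.

The *front group* of level $k$ is $V_{k,t_k}$. A level $k\le K$ is *ready* if $\ell_k\ge1$ and either $k=0$ or $\ell_{k-1}=0$. Adjacent levels are never both ready. Moving the whole front group of a ready level $k$ increases $t_k$ by one and yields another position. We say that level $k$ *advances*. All other ready levels then remain ready.

A partition is *regular* if it arises from some $\pi_t$ by moving a proper, possibly empty, subset of the front group of each ready level. The unmoved agents of these front groups are *due*. Moving a due agent leads to another regular partition. We will show that, in a regular partition, exactly the due agents can move.

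**Claim 8.** *In $\pi_t$, an agent on a level $2\le k\le K$ has $g=1$ if it is due, and $g\le-1$ otherwise.*

*Proof of claim.* Put $Q(x)=\chi(x)+\chi(x-1)+\chi(x-2)$. This function has period $6$, and
$$\bigl(Q(0),\dots,Q(5)\bigr)=(1,3,1,-1,-3,-1).$$
The function $\chi$ is even, and any six consecutive values of it sum to zero.

Let $v\in V_{k,t_k+i}$ with $0\le i\le8$. By (3), $g(v)$ is the sum of the following three contributions. The first two formulas also hold for $k=1$.

*Level $k+1$.* We have $\lfloor(t_k+i)/3\rfloor=t_{k+1}+\beta$, where $\beta=\lfloor(i-\ell_k)/3\rfloor\in\{-1,0,1,2\}$. The contribution is
$$-s_{k+1}\sum_{e=0}^8\chi(e-\beta)=-s_{k+1}Q(\beta).\tag{4}$$
It equals $s_{k+1}$ if $i<\ell_k$. Otherwise it is at most $-s_{k+1}$, with equality when $i=\ell_k=0$.

*Level $k$.* Among the eight indices $j=t_k+i\pm1,\dots,t_k+i\pm4$, exactly $|4-i|$ have $Z_{k,j}=s_k$, and the rest have $Z_{k,j}=-s_k$. The contribution is
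$$-2s_k\min\{i,8-i\}.\tag{5}$$

*Level $k-1$.* Write $\ell=\ell_{k-1}$. As $j$ runs from $t_{k-1}$ to $t_{k-1}+8$, the number $\lfloor j/3\rfloor$ takes the values $t_k-1,\,t_k,\,t_k+1,\,t_k+2$ with multiplicities $\ell,\,3,\,3,\,3-\ell$. The contribution is
$$-s_{k-1}\bigl((3-\ell)Q(i)+\ell Q(i+1)\bigr).\tag{6}$$

Let $U=s_{k+1}$ and $S=s_k$, so that $3s_{k-1}=U-1$ and $U\le2S$. For $i=0$, the total is $\pm U-(U-1)-2\ell s_{k-1}$, with the plus sign exactly when $\ell_k\ge1$. This is $1$ if level $k$ is ready, and at most $-1$ otherwise. For $i\ge1$, we have the following upper bounds.

| $i$ | (4) | (5) | (6) | total |
|---|---|---|---|---|
| $1$ | $U$ | $-2S$ | $-(U-1)$ | $1-2S$ |
| $2$ | $U$ | $-4S$ | $U-1$ | $2U-4S-1$ |
| $3,4$ | $-U$ | $-6S$ | $3(U-1)$ | $2U-6S-3$ |
| $5,\dots,8$ | $-U$ | $0$ | $U-1$ | $-1$ |

Each total is at most $-1$. ◁

**Claim 9.** *In a regular partition, an agent on a level $2\le k\le K$ has $g=1$ and $|h|=1$ if it is due, and $g\le-1$ otherwise.*

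*Proof of claim.* First let $v$ belong to the front group of a ready level $k$. Levels $k\pm1$ are not ready, and there are no relations inside a group. So every agent related to $v$ is on the same side as in $\pi_t$. By Claim 8, $g(v)=1$ if $v$ is due, and $g(v)=-1$ if it has already moved.

By (2), the sides of all agents on a level $k'\ge1$ in $\pi_t$ sum to $0$ if $s_{k'}$ is even, and to $\pm1$ if $s_{k'}$ is odd. The sides of the agents in the eight non-front groups of such a level sum to $0$. Exactly one of $s_{k-1}$ and $s_{k+1}$ is odd, so (3) gives $|h(v)|=1$.

Now let $v$ be any other agent on level $k$. For each ready level $k'$, let $\theta_{k'}<1$ be the fraction of its front group that has moved. Starting from $\pi_t$, advance each ready level $k'$ independently with probability $\theta_{k'}$. This leaves $v$ in place, and the expected group sums $Z$ equal those of the regular partition. By (3), the expected value of $g(v)$ therefore equals its value in the regular partition.

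By Claim 8, every outcome has $g(v)\le1$. The outcome in which no level advances has positive probability and has $g(v)\le-1$. So $g(v)<1$ in the regular partition. Finally, $v$ is related to $8s_k+9(s_{k-1}+s_{k+1})$ core agents, an odd number. Hence $g(v)$ is odd, and $g(v)\le-1$. ◁

**Claim 10.** *In a regular partition, a due worker has $g=0$ and $\sigma h=2$, and a due driver has $g=2$ and $\sigma h=-2M$. No switch of any other worker or driver locally dominates.*

*Proof of claim.* Write $p=t_1$. Groups on level $1$ are singletons, so all drivers are placed as in $\pi_t$. Let $r$ be the number of due workers. Then $r=0$ exactly when $\ell_0=0$, and
$$Z_{0,p-1}=M-2r,\qquad Z_{0,j}=-M\quad(p\le j\le p+7).\tag{7}$$

*Workers.* For $w\in V_{0,j}$, equation (3) and the chosen orientations give
$$g(w)=-z_j(w)(Z_{1,j}+Z_{1,j+1}),\qquad \sigma h(w)=-z_j(w)(Z_{1,j}-Z_{1,j+1}).$$
For $p\le j\le p+7$, we get $g(w)=-2$. For $j=p-1$, we get $g(w)=0$ and $\sigma h(w)=-2z_{p-1}(w)$. The latter is $2$ if $w$ is due and $-2$ otherwise. So Lemma 1(a) applies to every worker that is not due.

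*Drivers other than $d_p$.* Call level $2$ *halfway* if exactly one of the two agents in its front group has moved. In that case $\ell_1=0$, and the contribution of level $2$ to a driver's value $g$ is the mean of (4) for $\ell_1=0$ and $\ell_1=3$.

Consider $d_{p+i}$. For $i\in\{1,2\}$, equations (4), (5), and (7) give $g\le2-2-2M=-2M$. For $3\le i\le8$, level $2$ contributes at most $-2$, while levels $1$ and $0$ contribute at most $0$ each. So $g\le-2$. Lemma 1(a) applies in both cases, since $M=0$ only when $\lambda=0$.

*The driver $d_p$.* By (4), (5), and (7), we have $g(d_p)=L-2r$, where
$$L=\begin{cases}2&\text{if }\ell_1\ge1,\\0&\text{if level 2 is halfway},\\-2&\text{otherwise}.\end{cases}$$
The side of $d_p$ is $-(-1)^p$. By (7), the sides of the workers related to it sum to $-2\sigma(-1)^p(M-r)$. The sides of the other eight drivers sum to $0$. The sides on level $2$ sum to $\pm2$ if that level is halfway, and to $0$ otherwise. Thus
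$$\sigma h(d_p)=-2(M-r)+\eta,$$
where $\eta=\pm2$ if level $2$ is halfway, and $\eta=0$ otherwise.

The driver is due exactly when $L=2$ and $r=0$, and it then has the stated values. Otherwise $g(d_p)\le0$, which suffices if $\lambda=0$. If $\lambda\ne0$, then $M\ge1$, and $g(d_p)=0$ occurs only for $(L,r)=(2,1)$ or $(L,r)=(0,0)$. In both cases $\sigma h(d_p)\le-2M+2\le0$, so Lemma 1(a) applies. ◁

**Total number of steps.** By Claims 9 and 10 and Lemma 1, only due agents can move. The switch of a due agent other than a driver locally blocks. The switch of a due driver locally dominates, and it locally blocks if $2-2M|\lambda|>0$.

Under the hypotheses of Lemma 5, every run therefore stays among regular partitions and continues until no level is ready. If some lag is positive, the lowest level with positive lag is ready. So the run ends exactly when all lags are zero. At that point, each level $1\le k\le K$ has advanced $3^{K+1-k}$ times, and level $0$, if present, has advanced $3^K$ times. Each advance of level $k$ takes $s_k$ switches, which gives the stated total. □

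## A.2 A structural lemma on frames

**Lemma 11.** *Consider a core on $\nu$ agents, each of which is either friend-leaning, or free and enemy-leaning with at most one enemy. Add a frame of width $q=5\nu^2$ whose agents are enemy-leaning. Then every locally stable partition has distinct coalitions $C^+\supseteq A^+$ and $C^-\supseteq A^-$ that together contain the core. Each agent pinned to $\pm$ lies in $C^\pm$.*

*Proof.* By Lemma 1(d), no enemy-leaning agent has a switch with $g\ge1$ and $b\le0$.

Put $D=A^-\cup B$. For a coalition $C$, let $p_C$, $r_C$, and $\nu_C$ count its members from $A^+$, from $D$, and from the core. Call a coalition that meets $D$ *mixed* if it also meets $A^+$, and *pure* otherwise.

In a mixed coalition $C$, a member of $A^+$ has balanced utility at most $p_C-1+\nu_C-r_C$. Its switch to a new singleton does not locally block, so
$$r_C-p_C<\nu_C.\tag{8}$$
Summing (8), at most $q+\nu$ members of $D$ lie in mixed coalitions. At least $q-\nu$ therefore lie in pure ones.

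Let $C^*$ be a pure coalition maximizing $r_{C^*}$. Every other pure coalition contains a core agent, since otherwise one of its members could join $C^*$ with $g\ge1$ and $b=0$. Hence there are at most $\nu+1$ pure coalitions, and
$$r_{C^*}\ge\frac{q-\nu}{\nu+1}\ge2\nu.$$
By (8), a member of $D$ in a mixed coalition has balanced utility less than $2\nu$. It could join $C^*$ with $g\ge1$ and $b<0$. So there are no mixed coalitions.

Suppose that two members of $A^+$, or two members of $A^-$, lie in different coalitions. They are friends and have the same relations to all other agents. The two switches in which one joins the other both have $b=0$, and their values $a$ sum to $2$. One of them locally blocks, a contradiction. This gives the coalitions $C^+\ne C^-$.

Finally, suppose that the coalition of a core agent contains none of its frame friends. Joining a coalition that contains $q$ of them has $a\ge q-\nu>0$ and $g\ge q-2\nu>0$. If the agent is friend-leaning, this locally blocks by Lemma 1(d). Otherwise the agent is free, and one of $C^+$ and $C^-$ contains no enemy of it. Joining that coalition has $b\le0$ and locally blocks. Thus every core agent shares a coalition with a frame friend, as required. □

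## A.3 Proof of Theorem 7

If $\mathcal T$ does not contain biases of both signs, every game under consideration is aligned, and Theorem 2 applies.

Both existence problems are in NP, because a partition admits $O(n^2)$ switches. For hardness, we reduce from 3-SAT with three distinct variables per clause. The reduction uses one friend-leaning and one enemy-leaning type, and only the signs of their biases matter. It therefore also covers the mixture of AF and AE.

Let $\varphi$ be a formula with $s$ clauses. For each variable $y$, create a free agent $y$ with $s+1$ private free friends. For each clause, create a ring gadget and attach its agent $c_0$ as follows.

- For a literal $y$ of the clause, $c_0$ is a friend of $y$ and of a new agent pinned to $+$.
- For a literal $\bar y$ of the clause, $c_0$ is an enemy of $y$ and of a new agent pinned to $-$.

All core agents outside the rings are friend-leaning. Add a frame as in Lemma 11.

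We read a variable as true when its agent is on side $+$. If a literal is false, its two attached agents lie on opposite sides, so together they contribute nothing to the values $a$ and $b$ of $c_0$. If the literal is true and $c_0$ is on side $+$, they contribute $-2$ to the value $g$ of $c_0$. Call an edge *violated* if it joins friends on different sides or enemies on the same side.

**A locally stable partition yields a satisfying assignment.** By Lemma 11, the core is divided between sides $C^+$ and $C^-$, and the frame does not affect the values $a$ and $b$ of a free agent moving between them.

Suppose that all literals of some clause are false. Its ring has three enmity edges, while every cycle crosses between the sides an even number of times. So some edge $e_i$ is violated. Let $c_i$ change sides.

If $e_{i+1}$ is also violated, then $(a,b)=(1,-1)$. Otherwise, $(a,b)=(1,1)$ for even $i$, and $(a,b)=(-1,-1)$ for odd $i$. In each case the switch locally blocks by Lemma 1(c), a contradiction.

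**A satisfying assignment yields a locally popular partition.** Form a two-sided partition as follows. Place each variable agent and its private friends according to the assignment. In each ring, place $c_0,c_3,c_4$ on side $+$ and $c_1,c_2,c_5$ on side $-$. Then $e_0$ is the only violated edge of the ring.

By Lemma 4, it suffices to check free agents changing sides.

- A private friend has $g=-1$, and a variable agent has $g\le s-(s+1)=-1$.
- Agent $c_0$ has $g\le-2$, because its ring edges contribute $0$ and some literal of its clause is true.
- Agents $c_1,\dots,c_4$ have $g=-2$.
- Agent $c_5$ has $g=0$ and $h=2$, and it is enemy-leaning.

By Lemma 1(a), no switch locally dominates.

Every locally popular partition is locally stable, so the reduction proves NP-hardness of both problems. □
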